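\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Leb}{Leb}

\title{Every Random Weight Is Worth One Bit:\\ The Sharp Threshold for Strong Lottery Tickets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong lottery ticket hypothesis was motivated by a heuristic: a random network has exponentially many subnetworks, and these should act like independent trials. We prove that, to first order in the exponent, they do. Consider a random ReLU network with $N$ weights, of which a fraction $p\le 1/2$ may be kept, and let $H$ be the binary entropy. Take any set of parameter vectors of a smaller architecture that has relative volume at least $2^{-(1-o(1))H(p)N}$. With high probability, some subnetwork computes exactly the function of a member of this set. It follows that all norm-bounded targets with $P$ parameters can be approximated up to error $2^{-(1-o(1))H(p)N/P}$. We show that no choice of source weights gives a better exponent. Once the source exceeds a minimal width and depth, the hypothesis therefore has a sharp threshold at $H(p)N=P\log_2(1/\epsilon)$, regardless of how the weights are divided between width and depth.
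\end{abstract}

\section{Introduction}
The Lottery Ticket Hypothesis \cite{frankle} attributes the success of large neural networks to small subnetworks that are present at initialization. Its strong version \cite{zhou,ramanujan} asserts that such a subnetwork, the lottery ticket (LT), does not even need to be trained. Ramanujan et al.\ \cite{ramanujan} motivated this by treating the subnetworks of a random source network as independent trials, one of which should succeed if there are enough of them. This is not a proof, since the subnetworks share their weights.

Rigorous results take another route and approximate the parameters of a target network one at a time. Let the target have width $n$, depth $L$ and $P\approx n^2L$ parameters. After the first polynomial bound \cite{malach}, Pensia et al.\ \cite{pensia} reached error $\epsilon$ with a source of depth $2L$ in which layers of width $n$ alternate with layers of width $O(n\log(nL/\epsilon))$. Burkholz \cite{burkholz} reduced the depth to $L+1$ by making all hidden layers wide, which takes $O(P\log^2(nL/\epsilon))$ weights. In the other direction, counting masks shows that a source with $N$ weights has at most $2^N$ subnetworks, and at most $2^{H(p)N}$ of density at most $p\le1/2$.

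The basic question is how much of this supply can be used. We show that asymptotically all of it can, and that the smallest error at which a source can be pruned to every target is
\[
\epsilon=2^{-(1+o(1))\,H(p)N/P}.
\]
In particular, a mask on $N$ random weights describes a network as precisely as the best possible code with $N$ bits, to first order. The difficulty is that a mask of full entropy must use almost all layers and neurons of the source. Each of its edges then influences all parameters of a target layer, so these can no longer be approximated separately.

\paragraph{Contributions}
1) We prove that pruning hits any prescribed set of parameter vectors of relative volume $2^{-(1-o(1))H(p)N}$ (Theorem~\ref{thm:main}). The set is arbitrary. It may consist of the neighbors of a target, or of all networks with small loss on some task.
2) We derive the sharp threshold for strong LTs, including its dependence on the sparsity of the ticket, which may have vanishing density. The upper bound holds for all targets simultaneously, and the lower bound holds for arbitrary source weights (Theorem~\ref{thm:threshold}).
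3) We show that above a minimal size only the number of source weights matters. This quantifies how surplus depth can replace width, a direction raised in \cite{burkholz}.
4) We characterize the threshold of typical individual targets for an arbitrary notion of distance (Corollary~\ref{cor:instance}).

\paragraph{Related Literature}
Logarithmic overparametrization was obtained in \cite{orseau,pensia}. The connection to Lueker's subset sum theorem \cite{lueker} and the lower bound by counting masks are due to \cite{pensia}, whose alternating architecture has $O(P\log(nL/\epsilon))$ weights. Later work treats general activation functions \cite{burkholz}, convolutional and residual networks \cite{conv}, binary and quantized weights \cite{binary,kumar}, and structured pruning \cite{dacunha,ferre}. Subset sum blocks were spread over several layers in \cite{universal}. Closest to our sparsity statement is the work of Natale et al.\ \cite{natale}, who analyze subset sums of fixed cardinality. The binary entropy of the density appears in their bounds, but these do not determine the threshold.

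For scalar number partitioning, a phase transition at one bit per number is classical \cite{bcp}. Multidimensional subset sums of independent vectors are studied in \cite{becchetti}. Our subnetworks are instead products of masked matrices. We analyze them in the spirit of random source coding \cite{shannon}, with approximate pairwise independence in place of independence, as in the leftover hash lemma \cite{ill}.

\section{Constructing Lottery Tickets}
We build each target layer from a block of source layers. Almost all layers of the block serve to generate a huge family of linear maps, none of which we try to control. The few remaining layers add a subset sum to each matrix entry. They are far too small to approximate the target on their own, but they make the members of the family almost pairwise independent.

\paragraph{Background and Notation}
The target architecture $[n_0,\dots,n_L]$ has depth $L$, width $n=\max_l n_l$, and $P=\sum_l n_l(n_{l-1}+1)$ parameters. For $\theta=(\Theta^{(1)},\dots,\Theta^{(L)})$ with $\Theta^{(l)}=[b^{(l)},A^{(l)}]$, the network $f_\theta$ maps $x^{(0)}$ to $x^{(L)}$ by
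\[
x^{(l)}=\phi\big(A^{(l)}x^{(l-1)}+b^{(l)}\big),\qquad \phi(x)=\max\{x,0\}.
\]
Inputs are nonnegative, which can be arranged for bounded data by a shift. We call $f_\theta$ \emph{norm-bounded} if $\theta\in[-1,1]^P$ and all spectral norms satisfy $\norm{A^{(l)}}\le1$. Errors are measured by $\norm{f-g}_\infty=\sup_{x\in[0,1]^{n_0}}\norm{f(x)-g(x)}_2$. We write $\vol$ for the uniform probability measure on a cube $[-1,1]^k$, $\Leb$ for Lebesgue measure, and $H(p)=-p\log_2p-(1-p)\log_2(1-p)$.

The source is a fully-connected ReLU network of depth $D$ with architecture $[n_0,W,\dots,W,n_L]$. We put $N=DW^2$, which is its number of parameters except that the first and last layers are overcounted.

\begin{assumption}[Initialization]\label{as:init}
The weights and the first-layer biases of the source are independent copies of a random variable $a$, and all other biases are zero. For some constant $\kappa$, the density of $a$ is at most $\kappa$ everywhere and at least $1/\kappa$ on $[-2,2]$, and $\E e^{ta}\le e^{\kappa^2t^2/2}$ for all $t\in\R$.
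\end{assumption}
This covers $\mathcal N(0,1)$ and $U[-2,2]$. By homogeneity of $\phi$, other layerwise variances, such as those of He initialization, only multiply the output by a deterministic factor.

\paragraph{Lottery Tickets as Subnetworks}
For $p\in(0,1/2]$, a \emph{$p$-ticket} is obtained by keeping at most $pN$ parameters of the source and setting the rest to zero. The standard bound on binomial sums gives
\begin{equation}\label{eq:count}
\#\{p\text{-tickets}\}\le 2^{H(p)N}.
\end{equation}
For $p=1/2$ the right side bounds the number of all masks, so our lower bounds for $p=1/2$ also apply to unrestricted pruning.

Throughout, $\eta\in(0,1)$ is a tolerance, $\delta\in(0,1)$ is a failure probability, and $X=N/\delta$.

\begin{assumption}[Minimal size]\label{as:size}
For a sufficiently large constant $C=C(\eta,\kappa)$,
\[
D\ge CL,\qquad pW\ge C(n+\log X),\qquad pW^2\ge Cn^2\log X .
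\]
\end{assumption}
Both assumptions are in force from now on. They do not involve the approximation error. We use an auxiliary constant $\beta>0$ that is sufficiently small in terms of $\eta$, and $C$ is chosen after $\beta$. Constants written as $c$ or $O(\cdot)$ depend at most on $\kappa$.

We say that a layer \emph{holds} a vector $y\ge0$ if designated neurons have the values $\alpha_jy_j$, with known factors $\alpha_j\in[1,2]$ that do not depend on the input. Whenever a statement starts from such a layer, the weights of the subsequent layers have not yet been exposed.

\paragraph{Subset Sum Approximation}
A \emph{pool of size $m$} consists of $4m$ independent random variables, of which $m$ are uniform on each of $[-2,-1]$, $[-1,0]$, $[0,1]$ and $[1,2]$. The next lemma is a variant of the constructions in \cite{pensia,universal}.

\begin{lemma}[Subset sum layers]\label{lem:pools}
Let a layer hold $y\in\R^{k_0}_{\ge0}$ with $k_0\le2n+1$, and fix $k_1\le n$ output neurons $T'\ge3$ layers later. Let $m\le c(T'-2)W^2/n^2$. There are independent pools of size $m$, one for each $(i,j)\in[k_1]\times[k_0]$ and independent of the earlier layers, such that the following holds with probability at least $1-X^{-10}$.

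For every choice of subset sums $s_{ij}$ from these pools, some pruning with at most $WT'+4mk_0k_1$ weights gives output $i$ the pre-activation $\sum_js_{ij}y_j$. If the last layer is hidden, one more of its neurons holds $y_1$.
\end{lemma}

\subsection{Many Layers for One}

\subsubsection{Mixing Layers}
Our first task is to turn almost all masks of a deep block into linear maps that are unlikely to be close to each other. We need this on every set of matrix entries.

\begin{lemma}[Mixing layers]\label{lem:mix}
Let a layer hold $h\in\R^{k_0}_{\ge0}$ with $k_0\le n+1$, and let it be followed by $T+3$ hidden layers, where $T\ge4$. Let $k_1\le n$ and $\Lambda=X^{2T}$. We can expose some weights of these layers so that, with probability at least $1-X^{-10}$, the following holds conditionally on them.

There is a set $\code$ with $\log_2|\code|\ge(1-\eta/8)H(p)W^2T$. Each $M\in\code$ specifies a pruning with at most $(1-2\beta)pW^2$ weights per layer, a random matrix $Y(M)\in\R^{k_1\times k_0}$, and an event $\Gamma_M$, such that:
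\begin{enumerate}
\item[(i)] $\Prob(\Gamma_M)\ge1-X^{-10}$.
\item[(ii)] On $\Gamma_M$, we have $\norm{Y(M)}\le\Lambda$, and the last layer holds $(h,Y(M)h)$ for every $h\ge0$. The designated neurons and their factors do not depend on $M$.
\item[(iii)] For $M\ne M'$, every set $J$ of matrix positions, and every Borel set $B\subset\R^J$,
\[
\Prob\big(\Gamma_M,\ (Y(M)-Y(M'))_J\in B\big)\le\Lambda^{5|J|}\Leb(B).
\]
\end{enumerate}
\end{lemma}
\begin{proof}[Proof Outline]
A small set of neurons with positive weights keeps all pre-activations nonnegative, so the pruned block is linear. The masks form an error-correcting code: any two of them differ in many edges of some layer. The difference $Y(M)-Y(M')$ is affine in the weights of these edges, and we show that its coefficients span the space of matrices in a well-conditioned way.
\end{proof}
The factor $\Lambda^5$ is large, but it amounts to only $O(T\log X)$ bits per matrix entry. By Assumption~\ref{as:size}, this is a small fraction of the roughly $H(p)W^2T/n^2$ bits per entry that $\code$ provides. The next lemma removes the factor at this cost.

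\begin{lemma}[Completion by subset sums]\label{lem:complete}
Let $\code$ be a finite set with $|\code|\ge2$, let $K\ge1$, and let $0<\zeta\le1/100$. For $M\in\code$, let $Y(M)\in\R^k$ be a random vector that lies in $Q=[-1,1]^k$ on an event $\Gamma_M$ of probability at least $1-\zeta$. Assume that for all $M\ne M'$, $J\subset[k]$, and Borel $B\subset\R^J$,
\begin{equation}\label{eq:spread}
\Prob\big(\Gamma_M,\ (Y(M)-Y(M'))_J\in B\big)\le K^{|J|}\Leb(B).
\end{equation}
Independently, give each coordinate its own pool of size $m\ge C_1\log(Kk\log_2|\code|/\zeta)$, where $C_1$ is an absolute constant. Let $\mathcal R$ be the set of all $Y(M)+s$ such that $\Gamma_M$ holds and each $s_e$ is a subset sum of pool $e$.
\begin{enumerate}
\item[(a)] If $G\subset Q$ is Borel and $|\code|\vol(G)\ge m^k/\zeta$, then $\mathcal R$ meets $G$ with probability $1-O(\zeta)$.
\item[(b)] If $0<\epsilon\le1$ and $|\code|(\epsilon/2)^k\ge m^k/\zeta$, then with probability $1-O(\zeta^{1/3})$ every point of $Q$ is within $2\epsilon$ of $\mathcal R$ in the maximum norm.
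\end{enumerate}
\end{lemma}
\begin{proof}[Proof Outline]
Part (a) is a second moment argument. Two candidates are almost independent in the coordinates where they use different subsets, and \eqref{eq:spread} controls the others. For (b), we use the rest of the pools to square the volume of the uncovered set repeatedly.
\end{proof}
Full proofs of the three lemmas are in the appendix.

\subsubsection{Lottery Ticket Existence (Many-for-One)}
Put $R=(1-\eta/2)H(p)W^2$ and $D_0=\lceil6/\beta\rceil$. Suppose that a layer holds $h=(1,x)$ with $x\in\R_{\ge0}^{n_{l-1}}$, and consider the block formed by the next $D'$ layers. A matrix $\Theta$ with $k=n_l(n_{l-1}+1)$ entries is \emph{realizable} if some pruning of the block with at most $pW^2D'$ weights gives $n_l$ fixed neurons of its last layer the pre-activations $\Theta h$ for all $x\ge0$. If that layer is hidden, we also require it to hold the constant $1$.

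\begin{theorem}[LT existence (single layer)]\label{thm:layer}
Let $D'\ge D_0$.
\begin{enumerate}
\item[(a)] If $G\subset[-1,1]^k$ is Borel and $\vol(G)\ge2^{-RD'}$, then $G$ contains a realizable matrix with probability at least $1-1/X$.
\item[(b)] If $0<\epsilon\le1$ and $(\epsilon/2)^k\ge2^{-RD'}$, then with probability at least $1-1/X$ every matrix in $[-1,1]^k$ is entrywise within $2\epsilon$ of a realizable one.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $T'=\lceil\beta D'\rceil+2$ and $T=D'-T'-3\ge(1-2\beta)D'$. Apply Lemma~\ref{lem:mix} to the first $T+3$ layers. Apply Lemma~\ref{lem:pools} to the other $T'$ layers, with $y=(h,Y(M)h)$ and $m=\lceil C_2T\log X\rceil$ for a large absolute constant $C_2$. This $m$ is admissible because $W^2\ge Cn^2\log X$. The pools involve at most $12mn^2\le\beta pW^2T$ weights, so every resulting pruning has at most $pW^2D'$ weights.

We first shrink $Y(M)$. By Corollary~\ref{cor:lueker}, except with probability $n/\Lambda\le X^{-7}$, for every $i$ the pool that links $(Y(M)h)_i$ to output $i$ has a subset sum $\lambda_i\in[1/(4\Lambda),1/\Lambda]$. Fix these sums, condition on them, and use the empty sum for all other links from $Y(M)h$. With subset sums $s$ on the links from $h$, the output pre-activations on $\Gamma_M$ are exactly
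\[
\big(\operatorname{diag}(\lambda)Y(M)+s\big)h .
\]
The matrices $\operatorname{diag}(\lambda)Y(M)$ satisfy the assumptions of Lemma~\ref{lem:complete} with $K=4\Lambda^6$ and $\zeta=X^{-10}$. Our $m$ is large enough, since $k$ and $\log_2|\code|$ are at most $X$. Finally, for $\beta\le\eta/16$,
\[
\log_2|\code|-RD'\ge\tfrac\eta4H(p)W^2D'\ge k\log_2m+\log_2(1/\zeta),
\]
because $H(p)\ge p$ and the right side is $O(n^2\log X)$. Both claims follow from Lemma~\ref{lem:complete}, with total failure probability $O(X^{-3})\le1/X$.
\end{proof}

\subsection{Multi-layer Lottery Ticket Existence}
A general set of networks may constrain some layers much more than others. We therefore choose the depth of each block according to the information that its layer has to carry. This gives our main result.

\begin{theorem}[Subnetworks act like independent trials]\label{thm:main}
Under Assumptions~\ref{as:init} and~\ref{as:size}, let $G\subset[-1,1]^P$ be any Borel set with
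\[
\vol(G)\ge2^{-(1-\eta)H(p)N}.
\]
With probability at least $1-\delta$, there are $\theta\in G$ and a $p$-ticket that equals $f_\theta$ on all nonnegative inputs.
\end{theorem}
\begin{proof}
The input layer holds $(1,x^{(0)})$ if we regard the first-layer biases as weights on a constant input. Let $j_0=\lceil(1-\eta/2)D\rceil$. Then $\vol(G)\ge2^{-Rj_0}$, and $j_0+L(D_0+2)\le D$ since $D\ge CL$.

We maintain the following invariant. After $\Theta^{(1)},\dots,\Theta^{(l)}$ have been realized, the section of $G$ over these matrices has volume at least $2^{-Rj_l}$ for an integer $j_l\ge1$, and at least $j_l+(L-l)(D_0+2)$ unexposed layers remain.

Let $l<L-1$ and $j=j_l$. Let $\psi(\Theta)$ be the volume of the section that remains if we also fix $\Theta^{(l+1)}=\Theta$. Then $\int\psi\,d\vol\ge2^{-Rj}$. With $G_i=\{\psi\ge2^{-Ri}\}$, we have
\[
\psi\le2^{-R(j+1)}+\sum_{i=1}^{j+1}2^{-R(i-1)}\one_{G_i}.
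\]
Some $i\in[j+1]$ has $\vol(G_i)\ge2^{-R(j-i+2)}$. Otherwise the integral of $\psi$ would be less than $(j+2)2^{-R(j+1)}$, which is at most $2^{-Rj}$ because $j+2\le D+2\le2^R$. Apply Theorem~\ref{thm:layer}(a) to $G_i$ and the next $D_0+j-i+2$ layers, and set $j_{l+1}=i$. This restores the invariant. When $l=L-1$, apply Theorem~\ref{thm:layer}(a) to the section itself and all remaining layers.

The position, the depth and the set of each block depend only on the earlier blocks. Each step thus fails with conditional probability at most $1/X$, and $L/X\le\delta$. The ticket has at most $pW^2D=pN$ parameters.
\end{proof}

For comparison, $S$ independent uniform draws from $[-1,1]^P$ hit $G$ with probability at most $S\vol(G)$. Hence whatever $2^{(1-2\eta)H(p)N}$ independent random networks of the target architecture achieve with probability at least $2^{-\eta H(p)N}$, pruning a single source achieves with probability $1-\delta$.

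To show that the exponent is optimal, we need to know that almost all parameters of a deep network affect its function in a stable way.

\begin{lemma}[Separated targets]\label{lem:pack}
Let $n_0=\dots=n_L=n\ge3$ and $\epsilon>0$. There is a finite family of at least $\big((20nL)^4\epsilon\big)^{-L(n-1)(n-2)}$ norm-bounded targets with pairwise distances greater than $2\epsilon$.
\end{lemma}
The proof, given in the appendix, reads the weights off the positions of the kinks of the network function, an idea familiar from network reconstruction \cite{rolnick}.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Under Assumptions~\ref{as:init} and~\ref{as:size}, let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Suppose that $P\log_2(1/\epsilon)\le(1-\eta)H(p)N$. With probability at least $1-\delta$, every norm-bounded target $f_t$ has a $p$-ticket $f_\epsilon$ with $\norm{f_t-f_\epsilon}_\infty\le\epsilon$.
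\item[(b)] Suppose that $P\log_2(1/\epsilon)\ge(1+\eta)H(p)N$ and $n_0=\dots=n_L=n\ge C$. Then no values of the source parameters provide such tickets for all norm-bounded targets. Moreover, some fixed norm-bounded target has such a ticket with probability at most $2^{-\eta H(p)N/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Since $P\le2n^2L$ and $nL\le X$, Assumption~\ref{as:size} gives
\begin{equation}\label{eq:small}
P\log_2(20nL)=O\big(H(p)N/C^2\big).
\end{equation}

(a) Let $\epsilon'=\epsilon/(6n^2L^2)$. Assign $D_0+\lceil n_l(n_{l-1}+1)\log_2(4/\epsilon')/R\rceil$ source layers to target layer $l$. By \eqref{eq:small}, these numbers sum to at most
\[
(1-\eta/2)D+O(D/C^2)+L(D_0+1)\le D.
\]
Add the surplus to the last block. By Theorem~\ref{thm:layer}(b), with probability at least $1-\delta$ every $\theta\in[-1,1]^P$ is entrywise within $\epsilon'$ of some $\theta'$ for which $f_{\theta'}$ is computed by a $p$-ticket.

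If $f_\theta$ is norm-bounded, then $\norm{x^{(l)}}_2\le(l+1)\sqrt n$. The distance $e_l$ between the $l$-th layers of $f_\theta$ and $f_{\theta'}$ therefore satisfies $e_0=0$ and
\[
e_l\le(1+n\epsilon')e_{l-1}+2Ln^{3/2}\epsilon'.
\]
As $(1+n\epsilon')^L\le3$, we obtain $e_L\le6L^2n^{3/2}\epsilon'\le\epsilon$.

(b) We have $L(n-1)(n-2)\ge(1-4/n)P$. By \eqref{eq:small}, the family in Lemma~\ref{lem:pack} has at least $2^{(1+\eta/2)H(p)N}$ members. A ticket approximates at most one of them. By \eqref{eq:count}, any source serves at most a fraction $2^{-\eta H(p)N/2}$ of the family. Averaging over the source gives the last claim.
\end{proof}

For $p=1/2$, the threshold is $N=P\log_2(1/\epsilon)$ for every admissible shape. At depth $O(L)$, for example, width $O\big(n\sqrt{\log(2nL/(\epsilon\delta))}+\log(L/\delta)\big)$ suffices. For small $p$, the number $s=pN$ of kept weights at the threshold satisfies $s\log_2(N/s)\approx P\log_2(1/\epsilon)$. This is the rate at which a larger source buys a smaller ticket.

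Theorem~\ref{thm:main} also covers targets that are easier than the worst case. Let $\operatorname{dist}$ be a pseudometric on functions that is Borel measurable in the network parameters, such as the root mean square difference on a data set. Define
\[
I_\epsilon(\theta)=-\log_2\vol\{\theta'\in[-1,1]^P:\operatorname{dist}(f_\theta,f_{\theta'})\le\epsilon\}.
\]

\begin{corollary}[Threshold of individual targets]\label{cor:instance}
If $I_\epsilon(\theta)\le(1-\eta)H(p)N$, then with probability at least $1-\delta$ some $p$-ticket is within distance $\epsilon$ of $f_\theta$. Conversely, for every source, the set of $\theta$ that have such a ticket although $I_{2\epsilon}(\theta)\ge(1+\eta)H(p)N$ has volume at most $2^{-\eta H(p)N}$.
\end{corollary}
\begin{proof}
The first claim is a case of Theorem~\ref{thm:main}. If a ticket is within $\epsilon$ of $f_\theta$, the set of all parameters that it approximates has volume at most $2^{-I_{2\epsilon}(\theta)}$ by the triangle inequality. Summing over tickets with \eqref{eq:count} proves the second claim.
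\end{proof}

\section{Discussion}
Above a minimal size, the number of masks is the only obstacle to the existence of strong LTs. A random source is as good as one designed for pruning, to first order in the exponent, and its width and depth matter only through $DW^2$.

Our results have four limitations. They concern ReLU networks. They require depth $CL$, so they do not locate the threshold at the depth $L+1$ of \cite{burkholz}. Assumption~\ref{as:size} places the threshold in the high-precision regime, where $\log(1/\epsilon)$ is a large multiple of $\log X$. For coarser errors, Theorem~\ref{thm:threshold}(a) remains valid, but the minimal size becomes the binding condition. Finally, the second moment argument proves existence only. We do not know whether tickets at the threshold can be found efficiently, even when the target is given.

\appendix

\section{Subset Sum Approximation}
We use the following result, whose constant will not affect our threshold.

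\begin{theorem}[Lueker \cite{lueker}; see also \cite{pensia}]
There is an absolute constant $C_0$ with the following property. Let $\gamma\in(0,1/2]$ and take at least $C_0\log(1/\gamma)$ independent $U[-1,1]$ variables. With probability at least $1-\gamma$, every $z\in[-1/2,1/2]$ is within $\gamma$ of a subset sum.
\end{theorem}

\begin{corollary}\label{cor:lueker}
Let $B\ge1$ and $\gamma\in(0,1/2]$. With probability at least $1-\gamma$, a pool of size $B+O(\log(1/\gamma))$ has a subset sum within $\gamma$ of every $z\in[-B,B]$.
\end{corollary}
\begin{proof}
Subtracting at most $B$ variables from $[1,2]$ or $[-2,-1]$ moves $z$ into $[-1,1]$. Choosing between variables from $[-1,0]$ and $[0,1]$ by fair coins gives independent $U[-1,1]$ variables. Split these into two groups, and let each approximate half of the remainder up to $\gamma/2$.
\end{proof}

\section{Proofs}
We call an event \emph{negligible} if its probability is at most $X^{-20}$. By Assumption~\ref{as:size}, this applies to any event of probability $O(e^{-c\beta^2pW})$ or $e^{-cW^2/n^2}$. Each proof excludes fewer than $X^{10}$ negligible events.

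We repeatedly use a \emph{selection step}. Suppose that the edges between a neuron and a set $S$ of at least $\beta pW$ neurons are unexposed, and let $I\subset[-2,2]$ be an interval of length at least $1/2$. By the Chernoff bound, outside a negligible event at least $|S|/(4\kappa)$ of these edges have their weight in $I$. In particular, a path whose weights have a product of absolute value $\alpha\in[1,2]$ can be extended by a weight in $[1/\alpha,2/\alpha]$. The new product again has absolute value in $[1,2]$.

\subsection{Proof of Lemma~\ref{lem:pools}}
Split each intermediate layer into a left and a right part, each with at least $W/3$ neurons. Let $\nu=\lfloor W/(36\kappa n)\rfloor$. A selection step within a part offers at least $W/(12\kappa)\ge3n\nu$ candidates, so all neurons chosen below can be distinct.

In the left parts, proceed forward through layers $1,\dots,T'-1$. For every $j$, select $\nu$ \emph{copies} that hold $y_j$. Each has a single incoming edge, which comes from one fixed copy of $y_j$ in the preceding layer, or from the input neuron. If layer $T'$ is hidden, extend a copy of $y_1$ to one of its non-output neurons.

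In the right parts, proceed backward through layers $T'-1,\dots,2$. For every output $i$ and sign $\sigma$, select $\nu$ \emph{collectors}. Each has a single outgoing edge, which leads to one fixed collector of $(i,\sigma)$ in the next layer, or to output $i$ itself. We select them so that the product of the weights on the path to the output lies in $\sigma[1,2]$. Only the last edge of such a path can be negative.

The edges from left parts to right parts are still unexposed. Among them, $\nu^2(T'-2)$ lead from a copy of $y_j$ to a collector of $(i,\sigma)$. If we keep only positive ones, all intermediate pre-activations are nonnegative. Keeping such an edge of weight $a$ then adds $\sigma\alpha a\,y_j$ to the pre-activation of output $i$, where $\alpha\in[1,4]$ is known.

The density of $\alpha a$ is at least $1/(4\kappa)$ on $[0,2]$. It is therefore a mixture in which $U[0,1]$ and $U[1,2]$ each have weight $1/(4\kappa)$. Reveal only the mixture component of each edge. Outside negligible events, each of the two uniform components occurs at least $\nu^2(T'-2)/(8\kappa)\ge m$ times for every $(i,j,\sigma)$. The first $m$ occurrences, multiplied by $\sigma$, form the pools. Given everything revealed so far, they have the required joint law. On the failure event, we define the pools by auxiliary independent variables.

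The copies and collectors use at most $WT'$ edges, and the pools use $4mk_0k_1$. \qed

\subsection{Proof of Lemma~\ref{lem:mix}}
\paragraph{The pruned block}
Let $q=\lceil\beta pW\rceil$ and $d=\lfloor(1-5\beta)pW\rfloor$. By Assumption~\ref{as:size}, $q\ge20\kappa n$. Number the layers $0,\dots,T+3$, with $h$ in layer $0$. Divide each later layer $t$ into three fixed sets:
\begin{itemize}
\item a reserve of $q$ neurons;
\item a set $Z_t$ of $\lceil\beta W\rceil$ neurons, $q$ of which form its \emph{core};
\item a set $B_t$ of the remaining $w\ge(1-3\beta)W$ neurons.
\end{itemize}
By selection steps, build $k_0+k_1$ disjoint paths with positive weights through the reserves. The first $k_0$ paths, the \emph{input wires}, start in layer $0$ and hold $h$ in every layer. The other $k_1$ paths, the \emph{readout wires}, start in layer $1$, and the product of the weights along any of their segments lies in $[1/2,2]$. This exposes only edges from wires into reserves. We condition on them, and they are the exposed weights of the statement.

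A mask $M=(M_2,\dots,M_{T+1})$ consists of $T$ sets $M_t\subset B_{t+1}\times B_t$, each with exactly $d$ edges into every neuron of $B_{t+1}$. Its pruning keeps the wires and the following edges:
\begin{enumerate}
\item those with weight in $[1,2]$ among the edges from the inputs to the core of $Z_1$, from the core of $Z_t$ to $Z_{t+1}\cup B_{t+1}$ for $1\le t\le T+1$, and from $Z_t$ to the readout wires for $2\le t\le T+2$;
\item all edges from the input wires to $B_t$ and from $B_t$ to the readout wires, for $2\le t\le T+2$;
\item the edges of $M$.
\end{enumerate}
These are at most $dW+2qW\le(1-2\beta)pW^2$ edges per layer. Consider the \emph{linear} network obtained by omitting all ReLUs. Define $Y(M)$ so that its readout wires end with the values $Y(M)h$.

\paragraph{The code}
We have $(1-6\beta)p\le d/w\le p$, so $H(d/w)\ge(1-6\beta)H(p)$ by monotonicity and concavity. As $\binom wd\ge2^{wH(d/w)}/(w+1)$ and $\log_2(w+1)\le\beta pW$, the number of masks is
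\[
\binom wd^{wT}\ge2^{(1-13\beta)H(p)W^2T}.
\]
At most $2^{H(5\beta p)W^2T}$ masks differ from a given one in fewer than $4qW$ edges in every layer. The inequalities $H(y)\le y\log_2(e/y)$ and $H(p)\ge p\log_2(1/p)\ge p$ imply
\[
H(5\beta p)\le5\beta\log_2\big(2e/(5\beta)\big)H(p).
\]
For small $\beta$, the greedy Gilbert--Varshamov construction therefore gives a set $\code$ of the claimed size in which any two masks differ in at least $4qW$ edges of some layer.

\paragraph{Linearity}
Fix $M$ and an input coordinate $j$. Let $c_u$ be the coefficient of $h_j$ at neuron $u$ of the linear network. We show that all $c_u$ are nonnegative outside negligible events. Let $S_t$ be the sum of $c_z$ over the core of $Z_t$, and let $S_0=1$. We prove by induction on $t\ge1$ that
\begin{equation}\label{eq:ind}
S_t\ge\frac{qS_{t-1}}{2\kappa},\qquad 0\le c_z\le\frac{8\kappa S_t}{q}\ \text{ on the core of }Z_t,\qquad 0\le c_v\le3S_{t-1}\ \text{ on }B_t.
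\end{equation}
For $t=1$, the core coefficients lie in $\{0\}\cup[1,4]$, and at least $q/(2\kappa)$ of them are nonzero by the Chernoff bound. The set $B_1$ is unused. This gives \eqref{eq:ind}.

Assume \eqref{eq:ind} for some $t\le T+1$ and condition on the layers up to $t$. A neuron of $Z_{t+1}\cup B_{t+1}$ receives $\sum_zc_za_z\one[a_z\in[1,2]]$ from the core. This sum is at most $2S_t$ and has mean at least $S_t/\kappa$. Since $\sum_zc_z^2\le8\kappa S_t^2/q$, Hoeffding's inequality shows that it is at least $S_t/(2\kappa)$, except with probability $e^{-cq}$. Thus
\begin{equation}\label{eq:Z}
S_t/(2\kappa)\le c_z\le2S_t\qquad\text{for all }z\in Z_{t+1},
\end{equation}
which gives the first two claims for $t+1$.

A neuron of $B_{t+1}$ also receives a sum of at most $d+1$ fresh weights with coefficients in $[0,3S_{t-1}]$, namely from $B_t$ and from input wire $j$. By the subgaussian tail bound and $S_t\ge qS_{t-1}/(2\kappa)$, this sum exceeds $S_t/(2\kappa)$ in absolute value with probability at most $2e^{-cq^2/d}$, which is negligible. This proves the third claim.

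Now consider a readout neuron in layer $t+1$, where $2\le t\le T+2$. By \eqref{eq:Z} and the Chernoff bound, it receives at least $\beta WS_{t-1}/(4\kappa^2)$ from $Z_t$. The contribution of $B_t$ exceeds this amount in absolute value with probability at most $2e^{-c\beta^2W}$. The contribution of its own wire is nonnegative by induction. Hence its coefficient is nonnegative too.

When this holds for all $j$, every pre-activation is nonnegative for every $h\ge0$. The ReLU network then agrees with the linear one.

\paragraph{Conditioning}
Let $2\le t\le T+2$. For $v\in B_t$, let $\mathbf c_v\in\R^{k_0}$ be its coefficient vector. Let $\mathbf g_v\in\R^{k_1}$ be the derivative of the final readout values with respect to the value of $v$. Both refer to the linear network with mask $M$.

Outside negligible events, all weights have absolute value at most $W$, so each pruned layer has norm at most $W^2\le X$. Then $Y(M)$ and the matrices with rows $(\mathbf c_v)_{v\in B_t}$ or $(\mathbf g_v)_{v\in B_t}$ have norm at most $2X^{T+3}\le\Lambda$.

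Put $\tau=\Lambda^{-2}$. Call a family of vectors \emph{robust} if any $q$ of them are the rows of a matrix with smallest singular value at least $\tau$ (cf.\ \cite{fickus}). We claim that both families are robust outside a negligible event.

The vector $\mathbf c_v$ is the sum of two terms. The first consists of the weights from the input wires to $v$, multiplied by known factors in $[1,2]$. The second does not depend on any weight from the input wires to $B_t$. The same holds for $\mathbf g_v$, with the weights from $B_t$ to the readout wires and factors in $[1/2,2]$. In either case, condition on the second terms, which makes the vectors independent. A unit vector has a coordinate of size at least $(n+1)^{-1/2}$, so its inner product with any one of these vectors has density at most $2\kappa\sqrt{n+1}$. This inner product lies in $[-2\tau,2\tau]$ with probability at most $X\tau$.

Take a $(\tau/\Lambda)$-net of the unit sphere with at most $(3\Lambda/\tau)^{n+1}\le(3\Lambda/\tau)^{q/2}$ points. If the norm bound holds and robustness fails, some net point has inner products in $[-2\tau,2\tau]$ with $q$ of the vectors. This has probability at most
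\[
W^q(3\Lambda/\tau)^{q/2}(X\tau)^q\le\big(X^2\sqrt{3/\Lambda}\big)^q\le X^{-q}.
\]
Let $\Gamma_M$ be the event that all coefficients are nonnegative, the norm bounds hold, and all these families are robust. We have proved (i) and (ii).

\paragraph{Anti-concentration}
Let $M\ne M'$ in $\code$. Since $|M_t|=|M'_t|$ for all $t$, there is a $t$ for which $\Delta=M_t\setminus M'_t$ has at least $2qW$ edges. Call $u\in B_{t+1}$ \emph{heavy} if at least $q$ edges of $\Delta$ enter it. At least $q$ neurons are heavy, because otherwise $|\Delta|<2qW$.

Condition on all weights outside $\Delta$. This determines $Y(M')$ and the families $(\mathbf c_v)_{v\in B_t}$ and $(\mathbf g_u)_{u\in B_{t+1}}$. We may assume that both are robust, since $\Gamma_M$ fails otherwise. Every path through the block uses at most one edge of $\Delta$, so
\[
Y(M)-Y(M')=\text{constant}+\sum_{(u,v)\in\Delta}a_{uv}\,\mathbf g_u\mathbf c_v^\top .
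\]
For any matrix $\Psi$, applying robustness twice gives
\[
\sum_{(u,v)\in\Delta}(\mathbf g_u^\top\Psi\mathbf c_v)^2\ge\tau^2\sum_{u\text{ heavy}}\norm{\Psi^\top\mathbf g_u}_2^2\ge\tau^4\norm{\Psi}_F^2 .
\]
Let $\Phi$ be the $|J|\times|\Delta|$ matrix that maps $(a_{uv})_{\Delta}$ to the entries of $\sum a_{uv}\mathbf g_u\mathbf c_v^\top$ in $J$. Taking $\Psi$ supported on $J$ shows that $\Phi\Phi^\top\succeq\tau^4I$. The matrix $\Phi$ has at most $W^{2|J|}$ maximal minors. By the Cauchy--Binet formula, one of them has absolute value at least $(\tau^2/W)^{|J|}$.

Condition also on the weights that do not belong to the columns of this minor. By a linear change of variables, $(Y(M)-Y(M'))_J$ has density at most $(\kappa W/\tau^2)^{|J|}\le\Lambda^{5|J|}$. This proves (iii). \qed

\subsection{Proof of Lemma~\ref{lem:complete}}
Split each pool into three pools of size $\lfloor m/3\rfloor$. Part (a) uses only the first two.

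\paragraph{Part (a)}
Let $\gamma=\zeta/k$. Choose an integer $r=O(\log(Kk/\zeta))$ with
\begin{equation}\label{eq:r}
\frac K{2^r-1}\le\frac\gamma{(2r+7)^2}.
\end{equation}
For large $C_1$, we have $2r+7\le\lfloor m/3\rfloor$. Let $\mathcal I$ be the set of integers $j$ with $|j|\gamma\le r+3$, and let $\omega=1/(\gamma|\mathcal I|)\ge1/(2r+7)$.

By Corollary~\ref{cor:lueker}, except with probability $\zeta$, the first pool of every coordinate $e$ has subset sums $s_{e,j}$ with $|s_{e,j}-j\gamma|\le\gamma$ for all $j\in\mathcal I$. Condition on these sums. From the second pool, take independent $\xi_{e,1},\dots,\xi_{e,r}\sim U[0,1]$.

Any unit interval in $[-r-2,2]$ contains $s_{e,j}$ for between $1/\gamma-3$ and $1/\gamma+3$ indices $j$. Put $\omega_\pm=(1\pm3\gamma)\omega$. For fixed $y\in[-1,r]$, and independent $\xi\sim U[0,1]$ and uniform $j\in\mathcal I$, it follows that
\begin{equation}\label{eq:flat}
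\text{the density of }y+\xi+s_{e,j}\text{ lies in }[\omega_-,\omega_+]\text{ on }[-1,1].
\end{equation}

Draw, independently and uniformly, an element $M\in\code$, nonempty sets $S_e\subset[r]$, and indices $j_e\in\mathcal I$. Define the candidate $U\in\R^k$ by
\[
U_e=Y(M)_e+\sum_{i\in S_e}\xi_{e,i}+s_{e,j_e}.
\]
Let $\mu$ be the probability, over this draw only, that $\Gamma_M$ holds and $U\in G$. If $\mu>0$, then $\mathcal R$ meets $G$. Applying \eqref{eq:flat} to one variable $\xi_{e,i}$ in each coordinate gives
\begin{equation}\label{eq:first}
(1-\zeta)\,\omega_-^k\Leb(G)\le\E\mu\le\omega_+^k\Leb(G).
\end{equation}

The second moment $\E\mu^2$ is the probability that two independent draws $(M,S,j)$ and $(M',S',j')$ both succeed. The case $M=M'$ contributes at most $\E\mu/|\code|$. Fix $M\ne M'$ and $S,S'$, and let $J=\{e:S_e=S'_e\}$.

Condition on $Y(M)$, $Y(M')$ and the event $\Gamma_M\cap\Gamma_{M'}$. The pairs $(U_e,U'_e)$ are then independent across $e$. If $e\notin J$, one of the two sets contains an index that the other lacks, say $i\in S_e\setminus S'_e$. Apply \eqref{eq:flat} to $U_e$ using only $(\xi_{e,i},j_e)$, on which $U'_e$ does not depend, and then apply it to $U'_e$. This shows that $(U_e,U'_e)$ has density at most $\omega_+^2$ on $[-1,1]^2$.

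It remains to treat the coordinates in $J$. Fix $j_J$ and $j'_J$. Then $U_J-U'_J$ is a fixed translate of $(Y(M)-Y(M'))_J$. Given $Y(M)$, $Y(M')$ and $\Gamma_M$, the vector $U_J$ has density at most $1$. By \eqref{eq:spread}, the law of $(U_J,U_J-U'_J)$ restricted to $\Gamma_M$ has density at most $K^{|J|}$. The same holds for $(U_J,U'_J)$, since the change of variables preserves volume.

Integrating out first the coordinates outside $J$ and then those in $J$, we find that both draws succeed with probability at most $\omega_+^{2(k-|J|)}K^{|J|}\Leb(G)^2$. Each $e$ belongs to $J$ independently with probability $1/(2^r-1)$. Therefore
\[
\E\mu^2\le\frac{\E\mu}{|\code|}+\Big(\omega_+^2+\frac K{2^r-1}\Big)^k\Leb(G)^2\le(1+O(\zeta))\big(\omega^k\Leb(G)\big)^2 .
\]
The last step uses \eqref{eq:r}, \eqref{eq:first}, $k\gamma=\zeta$, and $|\code|\omega^k\Leb(G)\ge|\code|m^{-k}\vol(G)\ge1/\zeta$. By the Cauchy--Schwarz inequality, $\Prob(\mu>0)\ge(\E\mu)^2/\E\mu^2\ge1-O(\zeta)$.

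\paragraph{Part (b)}
We adapt Lueker's method of tracking the uncovered volume \cite{lueker}. The point is to avoid losing a constant factor in each coordinate at the boundary of the cube.

Let $\Xi$ be a pool of size one and let $z\in[-1,1]$. The four points of $z-\Xi$ are uniform on unit intervals that tile $[z-2,z+2]$. One of these intervals lies inside $[-1,1]$, and its two neighbors cover the rest of $[-1,1]$. Suppose that a Borel set $S\subset[-1,1]$ has measure $x$ in the inner interval and $y_1,y_2$ in the neighbors, so that $y=y_1+y_2\le1$. Then $z-\Xi$ misses $S$ with probability
\[
(1-x)(1-y_1)(1-y_2)\le(1-x)(1-y/2)\le1-(x+y)/2 .
\]
Thus $z-\Xi$ is at least as likely to meet $S$ as a single uniform point of $[-1,1]$ is.

Now take independent pools $\Xi_1,\dots,\Xi_k$ of size one, a point $z\in Q$, and a Borel set $S\subset Q$. Given all factors but one, the event that $\prod_e(z_e-\Xi_e)$ meets $S$ is the event that the remaining factor meets a fixed Borel subset of $[-1,1]$. Replacing the factors by uniform points one at a time, we obtain
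\begin{equation}\label{eq:dom}
\Prob\Big(\prod_e(z_e-\Xi_e)\text{ meets }S\Big)\ge\vol(S).
\end{equation}

Let $\mathcal R_0\subset\mathcal R$ consist of the points that use only the first two pools. Define $\mathcal R_{i+1}=\mathcal R_i+\prod_e(\{0\}\cup\Xi_{e,i})$, with fresh pools $\Xi_{e,i}$ of size one taken from the third pool. Let $V_i$ be the set of points of $Q$ at distance greater than $\epsilon$ from $\mathcal R_i$, and let $v_i=\vol(V_i)$.

For each $z\in Q$, the box $Q\cap(z+[-\epsilon,\epsilon]^k)$ has volume at least $(\epsilon/2)^k$. Part (a) and Fubini's theorem give $\E v_0=O(\zeta)$. If $z\in V_{i+1}$, then $z\in V_i$, and $\prod_e(z_e-\Xi_{e,i})$ misses $Q\setminus V_i$. Hence \eqref{eq:dom} gives
\[
\E[v_{i+1}\mid\mathcal R_0,\dots,\mathcal R_i]\le v_i^2 .
\]
Let $t_0=\zeta^{2/3}\le1/16$ and $t_{i+1}=t_i^{3/2}$. By Markov's inequality, $v_i\le t_i$ holds in all rounds, except with probability $O(\zeta^{1/3})+\sum_it_i^{1/2}=O(\zeta^{1/3})$.

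After $O(1+\log\log_2|\code|)$ rounds, which the third pool can supply, we have $v_i<1/|\code|\le(\epsilon/2)^k$. None of the above boxes is then contained in $V_i$, so every $z\in Q$ is within $2\epsilon$ of $\mathcal R_i\subset\mathcal R$. \qed

\subsection{Proof of Lemma~\ref{lem:pack}}
Let $\rho=1/(100n^2L^2)$. Take $(n-1)\times(n-1)$ matrices $E_1,\dots,E_L$ with zero diagonal and entries in $[0,\rho]$. Put $\Pi_0=I$, $\Pi_l=I+E_l$, and $A_l=\Pi_l\Pi_{l-1}^{-1}$, so that $\norm{A_l-I}\le2n\rho$. For $z^{(0)}=x\in[0,3L]^{n-1}$, define
\[
u^{(l)}=A_l\big(z^{(l-1)}+(l-1)\one\big)-l\one,\qquad z^{(l)}=\phi(u^{(l)}),\qquad F_E(x)=\sum_{l=1}^L\sum_iz_i^{(l)} .
\]
If all neurons before layer $l$ are active, then $u^{(l)}=\Pi_lx-l\one$. For $E=0$, we have $z^{(l)}_i=\phi(x_i-l)$ and $u^{(l)}_i=\phi(x_i-l+1)-1$. The distance $e_l$ of $u^{(l)}$ from its value at $E=0$ satisfies $e_l\le(1+2n\rho)e_{l-1}+6Ln^{3/2}\rho$ with $e_0=0$. Hence $e_l\le12L^2n^{3/2}\rho<1/8$.

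\paragraph{Recovering the parameters}
Fix $l$ and $i$. Fix $x_j\in\{L+1,L+2\}$ for all $j\ne i$, and let $x_i=t$ range over $[l-1/2,l+1/2]$. By the preceding estimate, all neurons $j\ne i$ are active in all layers. Neuron $i$ is active before layer $l$ and inactive after it. In layer $l$, its pre-activation is $t-t_E$, where
\[
t_E=l-\sum_{j\ne i}(E_l)_{ij}x_j\in[l-1/8,\,l].
\]
Its value enters $F_E$ directly with coefficient $1$. It also enters through off-diagonal entries of $A_{l+1}$ if $l<L$, with a total coefficient of absolute value at most $4Ln^{3/2}\rho<1/2$. On this segment, $F_E$ is therefore an affine function plus $\alpha\,\phi(t-t_E)$ with $\alpha\ge1/2$.

Suppose that $|F_E-F_{E'}|\le\sigma$ on $[0,3L]^{n-1}$, and let $s=|t_E-t_{E'}|\le1/8$. The centered second difference at $t_E$ with step $s$ equals $\alpha s$ for $F_E$ and vanishes for $F_{E'}$. Thus $s\le8\sigma$. Comparing $x_j=L+1$ with $x_j=L+2$ yields
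\begin{equation}\label{eq:recover}
|(E_l)_{ij}-(E'_l)_{ij}|\le16\sigma\qquad\text{for all }l\text{ and }i\ne j.
\end{equation}

\paragraph{Normalization}
Use the $n$-th neuron of each layer to compute $y^{(1)}=0$ and $y^{(l)}=y^{(l-1)}+(nL)^{-1}\sum_iz_i^{(l-1)}$ for $l\ge2$. Then $F_E=nL\,y^{(L)}+\sum_iz_i^{(L)}$ is a linear functional of the output of norm at most $2nL$. The weight matrices have norm at most $\lambda=1+2/L$, and the biases lie in $[-2,2]$.

Divide every weight matrix by $\lambda$, and the biases of layer $l$ by $3L\lambda^l$. The result is a norm-bounded target. Its output at $x\in[0,1]^n$ is the original output at $3Lx$ divided by $3L\lambda^L\le24L$.

If two such targets are within $2\epsilon$ of each other, then \eqref{eq:recover} holds with $\sigma=96nL^2\epsilon$, so their entries differ by at most $1536\,nL^2\epsilon$. Let each of the $L(n-1)(n-2)$ free entries range over the multiples of $1600\,nL^2\epsilon$ in $[0,\rho]$. There are at least $1/((20nL)^4\epsilon)$ such multiples, and distinct choices give targets at distance greater than $2\epsilon$. \qed

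\end{document}
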